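\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,booktabs,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\good{\mathrm{good}}
\def\bad{\mathrm{bad}}
\def\Loss{\mathrm{Loss}}
\def\Rev{\mathrm{Rev}}
\def\kl{\mathrm{kl}}
\def\Y{\overline{Y}}

\title{Between static and dynamic pricing with online reviews:\\ the exact value of a price change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When buyers learn the quality of a product from online reviews, the optimal price moves after every review, while a static price loses a constant fraction of the revenue. We determine what lies between these extremes in the model of Correa, Mari and Xia. For every number of price changes, and for every number of markdowns, we find the revenue lost by a patient seller, including its leading constant. Let $T=1/(1-\delta)$ be the effective horizon. If the product is either good or bad, the losses with $1,2,3,4,\dots$ changes are asymptotic to $2K\log T$, $\gamma K\log T$, $2K\log\log T$, $\gamma K\log\log T,\dots$, with explicit $K$ and $\gamma$. A bounded loss takes $2\log^*T+O(1)$ changes. If quality is continuous, $k$ changes lose $C_kT^{A}(\log T)^{1-A}$, where $A=1/(2-2^{-k})$, and $0,1,2,\dots$ markdowns lose $C\sqrt{T\log T}$, $C\sqrt{T\log\log T}$, $C\sqrt{T\log\log\log T},\dots$, again with explicit constants.
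\end{abstract}

\section{Introduction}

A firm that launches a product on an online platform learns its quality together with its customers, from the reviews they leave. Each review changes what the next customer is willing to pay, and a substantial literature studies how the price should respond \cite{CIMS17,IMSZ19,SVZ23}. A recurring question is how much a seller who adapts her price gains over one who does not.

Correa, Mari and Xia \cite{CMX24} proposed a Bayesian model in which both the static and the dynamic problem can be solved, and showed that dynamic pricing makes the market more likely to discover a good product. Their dynamic seller reprices after every review, and lowers her price after every dislike. In practice, sellers can often change a price only a few times \cite{CSW17}, and a seller who has promised early customers the lowest price cannot lower it freely. How much of the gain from dynamic pricing can such a seller keep?

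We answer this question for a patient seller, both in the good/bad model of \cite{CMX24} and in its extension to continuous quality. The answer is governed by one feature of markets with reviews. A price that is slightly too high stops the sales, hence the reviews, and the market cannot recover until the price is cut. A seller who has no cut available must therefore stay well below the buyers' valuation. We show that, in both models, each markdown held in reserve replaces a logarithm in the loss by its own logarithm and leaves the leading constant unchanged.

\section{Preliminaries}

\subsection{Our model}
We use the market of \cite{CMX24} and add a budget on price changes.

\paragraph{Product.} The product has unit cost $c\in(0,1)$ and an unknown quality $\theta\in[0,1]$, drawn from a common prior. Given $\theta$, the reviews $Y_1,Y_2,\dots$ are independent, equal to $1$ (like) with probability $\theta$ and to $0$ (dislike) otherwise. Until Section~\ref{sec:ext}, the product is \emph{good} ($\theta=p$) with probability $x\in(0,1)$ and \emph{bad} ($\theta=q$) otherwise, where $0<q<c<p<1$.

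\paragraph{Buyers.} Let $\F_t$ be generated by the first $t$ reviews and let $M_t=\E(\theta\mid\F_t)$. Buyer $t=0,1,\dots$ accepts the price $\pi_t$ if $\pi_t\le M_t$, and then leaves the review $Y_{t+1}$. The process ends at the first period without a sale.

\paragraph{Seller's problem.} A \emph{strategy} consists of a stopping time $\tau\le\infty$, at which the product is withdrawn, and $\F_t$-measurable prices $\pi_t\in[0,M_t]$ for $t<\tau$. Its revenue is
\[
\Rev=\E\sum_{t<\tau}\delta^t(\pi_t-c),\qquad 0<\delta<1 .
\]
Randomization does not help, since we can condition on the random seed. A \emph{change} is a time $1\le t<\tau$ with $\pi_t\ne\pi_{t-1}$, and it is a \emph{markdown} if $\pi_t<\pi_{t-1}$. Let $V$ be the optimal revenue without restrictions, that is, under dynamic pricing. We study
\begin{align*}
\Loss_k&=V-\sup\{\Rev:\text{ at most $k$ changes on every sequence of reviews}\},\\
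\Loss^\downarrow_j&=V-\sup\{\Rev:\text{ at most $j$ markdowns on every sequence of reviews}\}.
\end{align*}
Static pricing is the case $k=0$. In the second problem, price increases are unlimited.

Put $T=1/(1-\delta)$, $\lambda_0=T$ and $\lambda_{j+1}=\log\lambda_j$, so that $\lambda_j$ is the $j$-fold logarithm of $T$. As usual, $\log^*T$ is the first $j$ with $\lambda_j\le1$. Limits are taken as $T\to\infty$, with the prior and $c$ fixed.

Let $V_t$ be the optimal dynamic revenue when the prior is the posterior at time $t$, and let $\tau^*$ be the first $t$ with $V_t=0$. We set $\delta^\infty=0$.

\begin{lemma}\label{lem:cost}
Each loss is the infimum, over the corresponding class of strategies, of
\begin{equation}\label{eq:cost}
\E\Big[\sum_{t<\tau}\delta^t(M_t-\pi_t)+\delta^\tau V_\tau\Big].
\end{equation}
\end{lemma}
\begin{proof}
By the Bellman equation, $r_t=V_t-(M_t-c)-\delta\E(V_{t+1}\mid\F_t)$ is nonnegative, and it vanishes for $t<\tau^*$. Telescoping shows that $V-\Rev$ equals \eqref{eq:cost} plus $\E\sum_{t<\tau}\delta^tr_t$. Replacing $\tau$ by $\tau\wedge\tau^*$ removes this last term, respects the budget, and does not increase \eqref{eq:cost}.
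\end{proof}

\subsection{Our Results}
We determine both losses up to a factor $1+o(1)$. The results are as follows, for every $j\ge1$.
\begin{center}
\begin{tabular}{lcc}
\toprule
Budget & Good/bad (Theorem~\ref{thm:binary}) & Continuous (Theorems~\ref{thm:down} and~\ref{thm:changes})\\
\midrule
$k=2j-1$ changes & $2K\lambda_j$ & $C_kT^A(\log T)^{1-A}$\\
$k=2j$ changes & $\gamma K\lambda_j$ & $C_kT^A(\log T)^{1-A}$\\
$j-1$ markdowns & $K\lambda_j$ & $C\sqrt{T\lambda_j}$\\
\bottomrule
\end{tabular}
\end{center}
Here $A=1/(2-2^{-k})$, and $K,\gamma,C_k,C$ are explicit functions of the primitives. The lower bounds hold for each instance and against all adaptive strategies.

In the good/bad model, odd and even changes play different roles. An odd change takes the logarithm of the loss, while an even change only multiplies it by $\gamma/2\le1/2$. The constant $\gamma$ is determined by the probability that a static price drives a good product out of the market, which is the false negative probability studied in \cite{CMX24}. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} gives strategies that match them. These estimates are uniform in $j$, so in Section~\ref{sec:learning} we can also find the budget needed for a bounded loss.

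Section~\ref{sec:ext} treats continuous quality. There the seller posts lower confidence bounds for $\theta$, and we identify the confidence level she must use with each remaining budget.

\subsection{The Random Walk Connection}
In the good/bad model, let $X_t=\P(\theta=p\mid\F_t)$ and $S_t=\log\frac{X_t}{1-X_t}$. A like adds $a=\log\frac pq$ to $S_t$, and a dislike subtracts $b=\log\frac{1-q}{1-p}$. Write $\P^\good_s$ and $\P^\bad_s$ for the laws of this walk given the quality, when $S_0=s$. The drifts are $I$ and $-I'$, where
\[
I=pa-(1-p)b>0,\qquad I'=(1-q)b-qa>0 .
\]
Let $\rho(h)=\inf\{t:S_t<h\}$ and $H(h)=\inf\{t:S_t\ge h\}$. We need some classical facts \cite{H63,W47}.

\begin{lemma}\label{lem:walk}
Let $h\le s\le h'$.
\begin{enumerate}
\item[(i)] If $\sigma$ is a stopping time and $Z\ge0$ is $\F_\sigma$-measurable, then $\E^\good_s[Z;\sigma<\infty]=\E^\bad_s[Ze^{S_\sigma-s};\sigma<\infty]$.
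\item[(ii)] $e^{h-s-b}\le\P^\good_s(\rho(h)<\infty)\le e^{h-s}$.
\item[(iii)] $\E^\good_sH(h')\le(h'-s+a)/I$ and $\E^\bad_s\rho(h)\le(s-h+b)/I'$.
\item[(iv)] Under either law, $\P(\max_{t\le n}|S_t-\E S_t|>w)\le2\exp(-2w^2/(n(a+b)^2))$.
\end{enumerate}
\end{lemma}
\begin{proof}
The likelihood ratio of the first $t$ reviews is $e^{S_t-s}$, which gives (i). Under $\P^\bad_s$ the time $\rho(h)$ is finite and $S_{\rho(h)}\in[h-b,h)$, so (ii) follows from (i). Part (iii) follows from Wald's identity, and (iv) is the maximal form of Hoeffding's inequality.
\end{proof}

Replacing $\pi_t$ by $\max(\pi_t,q)$ creates no change or markdown, so we write $\pi_t=q+(p-q)y_t$ with $0\le y_t\le X_t$. We also refer to $y$ as the price, and call $\log\frac y{1-y}$ its \emph{height}. A price is accepted exactly when the walk is at or above its height. Since $\E[X_tZ]=x\E^\good[Z]$ for $\F_t$-measurable $Z$, expression \eqref{eq:cost} equals $x(p-q)$ times
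\begin{equation}\label{eq:norm}
\E^\good_s\Big[\sum_{t<\tau}\delta^t\Big(1-\frac{y_t}{X_t}\Big)+\delta^\tau v(S_\tau)\Big],\qquad v(S_t)=\frac{V_t}{(p-q)X_t}\le T .
\end{equation}
We call \eqref{eq:norm} the \emph{cost} of the strategy, and $1-y_t/X_t=1-y_t-y_te^{-S_t}\in[0,1-y_t]$ its \emph{flow} at time $t$.

Finally, let $F_s(y)=\P^\good_s(X_t<y\text{ for some }t)$ be the false negative probability of the static price $y$, and define
\begin{equation}\label{eq:gamma}
\gamma(s)=\inf_{0\le y\le X_0}\big\{(1-y)(1-F_s(y))+2F_s(y)\big\}\le1 .
\end{equation}
The expression in braces equals $1-y+(1+y)F_s(y)$. It is at least $1/2$ if $y\le1/2$. If $y$ has height $h>0$, it is at least $e^{-h}/2+e^{h-s-b}$ by Lemma~\ref{lem:walk}(ii). Hence
\begin{equation}\label{eq:gammalow}
\gamma(s)\ge\tfrac12e^{-(b+s^+)/2},\qquad s^+=\max(s,0).
\end{equation}
The same lemma shows that $\gamma(s)=1$ for $s\le-b$ and, on taking $y$ small, that $\gamma(s)<1$ for $s>0$.

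\section{Related models}

Our starting point is the work of Correa, Mari and Xia \cite{CMX24}. They compute the static and dynamic revenues by counting lattice paths, bound false negative probabilities by optional stopping, and give a dynamic program for general priors. They do not consider intermediate budgets. Crapis et al.\ \cite{CIMS17}, Ifrach et al.\ \cite{IMSZ19} and Shin et al.\ \cite{SVZ23} study pricing with richer models of buyers or reviews. More recently, Guo et al.\ \cite{GHKV23} bound the regret of a freely repricing seller who must also learn the population of buyers, and Baek et al.\ \cite{BDL24} compare static and dynamic prices when buyers read only a few reviews. We keep the homogeneous buyers of \cite{CMX24} and make no claim about these other models.

Chawla et al.\ \cite{CDKS16} consider a buyer whose value evolves as a martingale. Under assumptions on this martingale, a free trial followed by one fixed price earns a constant fraction of his total value. Our strategies with one change have the same shape, and the idea of an introductory period is theirs. Our results give the optimal loss itself, and do so for every budget.

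The closest rates come from demand learning. Cheung, Simchi-Levi and Wang \cite{CSW17} consider a fixed demand curve that belongs to a known finite set, and obtain regret $O(\lambda_k)$ with $k$ changes. We borrow their use of phases whose lengths form a tower of exponentials. Their buyers do not learn, and their benchmark knows the demand curve. Here the seller always knows the buyer's valuation, her benchmark has the same information, and the valuation keeps moving. Theorem~\ref{thm:binary} shows that their rate is unattainable in our market for $k\ge2$: every logarithm after the first requires two changes.

The exponent $1/(2-2^{-k})$, and the grid of times that produces it, are familiar from minimax bounds for batched bandits \cite{GHRZ19,PRCS16}. We use this grid in Theorem~\ref{thm:changes}. The logarithmic factor and the constant come from a different effect, namely the risk of having to spend a change to keep the market open. Jia, Li and Ravi \cite{JLR23} learn a demand curve with prices that can only decrease, and price at the cautious end of a confidence interval. We use the same principle in the opposite direction. To our knowledge, none of the asymptotic formulas in the table was known, even for one change or no markdowns.

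\section{A Dynamic Programming Approach}\label{sec:lower}

We now state the result for the good/bad model and prove its lower bounds.

\begin{theorem}\label{thm:binary}
Let $K=x(p-q)/I$ and $\gamma=\gamma(\log\frac x{1-x})$. There is a constant $\lambda^*>1$ such that, whenever $j\ge1$ and $\lambda_j\ge\lambda^*$,
\begin{gather*}
\Loss_{2j-1}=2K\lambda_j+O(\lambda_j^{2/3}),\qquad
\Loss_{2j}=\gamma K\lambda_j+O(\lambda_j^{2/3}),\\
\Loss^\downarrow_{j-1}=K\lambda_j+O(\lambda_j^{2/3}).
\end{gather*}
Both $\lambda^*$ and the implied constants depend only on $p,q,c,x$.
\end{theorem}

Let $U_k(s)$ and $D_j(s)$ be the infima of \eqref{eq:norm} with at most $k$ changes and at most $j$ markdowns, respectively, and put $U_{-1}=D_{-1}=v$. All these functions are at most $v$, since the seller may withdraw at once.

A \emph{phase} is a stopping time $\sigma$ together with adapted prices $y_t\in[0,X_t]$ for $t<\sigma$. It is \emph{rising} if $y_t$ is nondecreasing, and \emph{flat} if $y_t$ is a constant $y$ (take $y=0$ when $\sigma=0$). Its cost with terminal function $f\ge0$ is
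\[
\E^\good_s\Big[\sum_{t<\sigma}\delta^t(1-y_t/X_t)+\delta^\sigma f(S_\sigma)\Big].
\]
Let $\mathcal Tf(s)$ be the infimum of this cost over flat phases, and $\mathcal Rf(s)$ the infimum over rising phases. Cut a strategy at its first change (respectively, markdown), or at $\tau$ if there is none. The Markov property gives
\begin{equation}\label{eq:dp}
U_k\ge\mathcal TU_{k-1},\qquad D_j\ge\mathcal RD_{j-1}\qquad(k,j\ge0).
\end{equation}

In the next three lemmas, constants depend only on $p,q,c$. The number $\lambda$ is larger than a suitable constant and at most $\log T$, so that $\delta^n=1-O(\lambda e^{-\lambda})$ whenever $n=O(\lambda)$. We put $w=\lambda^{2/3}$ and
\[
G=\{|S_t-s-It|\le w\text{ for all }t\le3\lambda/I\}.
\]
By Lemma~\ref{lem:walk}(iv), $\P^\good_s(G)\ge1-\exp(-\Omega(\lambda^{1/3}))$. Let $\kappa_0=\frac{p-c}{2(p-q)}<\frac12$ and $\kappa=e^{-b/2}\min(\frac{\kappa_0}8,\frac1{4I})$. We say that $f\ge0$ is \emph{$\lambda$-steep} if
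\[
f(s)\ge\kappa e^{\lambda-s^+/2}\qquad\text{for }-\lambda/2\le s\le2\lambda .
\]
The factor $1/2$ in this exponent is the source of the factor $2$ in Theorem~\ref{thm:binary}.

\begin{lemma}\label{lem:base}
The functions $v$ and $\mathcal Tv$ are $\lambda$-steep for $\lambda=\log T$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:walk}, a dynamic seller who withdraws at $\rho(s-1)$ earns at least $X_0(p-c)(1-1/e)T-O(1-X_0)$. Dividing by $(p-q)X_0$, we get
\begin{equation}\label{eq:v}
v(s)\ge\kappa_0T\qquad\text{for }s\ge-\lambda/2-1,
\end{equation}
since the error is $O(e^{-s})=O(\sqrt T)$. Thus $v$ is steep.

Consider a flat phase with price $y$, started at $s\in[-\lambda/2,2\lambda]$, and let $n=\lceil5\lambda/\min(I,I')\rceil$. With $\P^\good_s$-probability at least
\[
1-1/e-\P^\good_s(S_n<4\lambda)-e^{-\lambda}\ge1/2,
\]
the walk never goes below $s-1$ and stays at or above $3\lambda$ from time $n$ on. Since $1-y\ge1/(1+e^{2\lambda})$, on this event the flow is at least $(1-y)/2$ for $n\le t<\sigma$. Also $\delta^\sigma v(S_\sigma)\ge\kappa_0\sum_{t\ge\sigma}\delta^t$ by \eqref{eq:v}. So the cost is at least $\kappa_0T(1-y)/4$, which suffices if $y\le1/2$.

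Otherwise $y$ has height $h\in(0,s]$, and this bound is at least $\kappa_0Te^{-h}/8$. We have $\P^\bad_s(\rho(h)\le n)\ge1/2$, so $\P^\good_s(\rho(h)\le n)\ge e^{h-s-b}/2$ by Lemma~\ref{lem:walk}(i). On that event $\sigma\le\rho(h)\le n$ and $S_\sigma\ge-b$. Hence the cost is also at least $\kappa_0Te^{h-s-b}/4$. The geometric mean of the two bounds is at least $\kappa Te^{-s/2}$.
\end{proof}

In particular $\Loss_0=\Theta(T)$. The next lemma is the step that takes a logarithm.

\begin{lemma}\label{lem:odd}
If $f$ is $\lambda$-steep and $-2w\le s\le\lambda-w$, then
\[
\mathcal Tf(s)\ge\frac{2\lambda-s-6w}I,\qquad\mathcal Rf(s)\ge\frac{\lambda-s-6w}I .
\]
\end{lemma}
\begin{proof}
We first claim that a rising phase that starts at some $s'\le\lambda-w$ with a price $y_0\ge1/\lambda$ costs at least $3\lambda/I$. Its prices have height at least $h=-\log\lambda$, so $\sigma\le\rho(h)$ and $S_\sigma\ge h-b$. With $\P^\bad_{s'}$-probability at least $1/2$, the walk stays within $w$ of its mean up to time $m=\lceil2\lambda/I'\rceil$. In that case $\sigma\le m$ and $S_\sigma\le\lambda$, and steepness gives
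\[
f(S_\sigma)e^{S_\sigma-s'}\ge\kappa e^{\lambda-s'}e^{S_\sigma-S_\sigma^+/2}\ge\kappa e^{w-b}/\lambda .
\]
By Lemma~\ref{lem:walk}(i), the cost is at least $\delta^m\kappa e^{w-b}/(2\lambda)\ge3\lambda/I$, as claimed.

We use two more observations. First, $f\ge\kappa e^{w/2}\ge3\lambda/I$ on $[-3w,2\lambda-w]$. Second, if $t\ge3w/I$ and $|S_t-s-It|\le w$, then $S_t\ge0$, so a price below $1/\lambda$ has flow at least $1-2/\lambda$.

For a flat phase, the claim lets us assume $y<1/\lambda$. Let $n=\lfloor(2\lambda-s-2w)/I\rfloor$. On $G$, the walk stays in $[-3w,2\lambda-w]$ up to time $n$. We apply the first observation if $\sigma\le n$, and the second if $\sigma>n$. The cost is then at least
\begin{equation}\label{eq:flow}
\P^\good_s(G)\,\delta^n(1-2/\lambda)(n-3w/I)=n-3w/I-O(1),
\end{equation}
which gives the bound on $\mathcal Tf$.

For a rising phase we may assume $s\le\lambda-6w$. Now let $n=\lfloor(\lambda-s-2w)/I\rfloor$, and let $\nu$ be the first time at which the phase ends or posts a price of at least $1/\lambda$. Let $G'\supseteq G$ be the event that $|S_t-s-It|\le w$ for $t\le\nu\wedge n$. It belongs to $\F_{\nu\wedge n}$. On $G'\cap\{\nu\le n\}$ we have $S_\nu\in[-3w,\lambda-w]$, so the conditional cost from time $\nu$ is at least $3\lambda/I$, by the claim or by the first observation. On $G'\cap\{\nu>n\}$ the second observation applies. Thus \eqref{eq:flow} is again a lower bound.
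\end{proof}

One further change improves only the constant.

\begin{lemma}\label{lem:even}
Suppose that $f\ge0$ and that $f(s)\ge(2\lambda-s-6w)/I$ on $[-2w,\lambda-w]$. Then
\[
\mathcal Tf(s)\ge(1-O(\lambda^{-1/3}))\,\gamma(s)\lambda/I\qquad\text{for }|s|\le2\log\lambda .
\]
\end{lemma}
\begin{proof}
Consider a flat phase with price $y$, and let $\rho\ge\sigma$ be the first time with $X_t<y$. Note that $|s|\le w$ and $1-y\ge1/(1+\lambda^2)$. Let $n=\lfloor(\lambda-3w)/I\rfloor$, and let $G''$ be the event that $G$ holds and $S_t\ge s$ for all $t\ge n$. By Lemma~\ref{lem:walk}(ii) applied at time $n$, we still have $\P^\good_s(G'')\ge1-\exp(-\Omega(\lambda^{1/3}))$. On $G''$ the walk stays in $[-2w,\lambda-w]$ up to time $n$, and there are three cases.
\begin{itemize}
\item If $\rho<\infty$, then $S_\rho<s$, which forces $\sigma\le\rho\le w/I$. So $S_\sigma\le3w$ and $f(S_\sigma)\ge(2\lambda-9w)/I$.
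\item If $\rho=\infty$ and $\sigma\le n$, then $f(S_\sigma)\ge(\lambda-5w)/I$.
\item If $\rho=\infty$ and $\sigma>n$, then for $3w/I\le t\le n$ we have $S_t\ge w$, and the flow is at least $1-y-e^{-w}\ge(1-y)(1-1/\lambda)$.
\end{itemize}
Let $Z=2$ if $\rho<\infty$ and $Z=1-y$ otherwise. In each case, the realized cost is at least $(1-O(w/\lambda))Z\lambda/I$. Since $1/(1+\lambda^2)\le Z\le2$, restricting to $G''$ changes the mean of $Z$ by a factor $1-O(1/\lambda)$. This mean is at least $\gamma(s)$ by \eqref{eq:gamma}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:binary}]
We show by induction that $U_{2j-2}$ and $D_{j-2}$ are $\lambda_j$-steep as long as $\lambda_j\ge\lambda^*$. For $j=1$ this follows from Lemma~\ref{lem:base} and \eqref{eq:dp}. Assume it for $j$ and put $\lambda=\lambda_j$. By \eqref{eq:dp} and Lemmas~\ref{lem:odd} and~\ref{lem:even}, for $|s|\le2\lambda_{j+1}$,
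\begin{gather*}
U_{2j-1}(s)\ge\frac{2\lambda-s-6w}I,\qquad D_{j-1}(s)\ge\frac{\lambda-s-6w}I,\\
U_{2j}(s)\ge(1-O(\lambda^{-1/3}))\frac{\gamma(s)\lambda}I .
\end{gather*}
By \eqref{eq:gammalow}, the last two bounds are at least $\kappa\lambda e^{-s^+/2}$. As $\lambda=e^{\lambda_{j+1}}$, this is the hypothesis for $j+1$, with the same $\kappa$. To finish, take $s=\log\frac x{1-x}$ and multiply the three bounds by $x(p-q)$.
\end{proof}

\section{A Ladder Approach}\label{sec:upper}

We now give strategies that match these bounds. By Lemma~\ref{lem:cost} it suffices to bound \eqref{eq:norm}, so all probabilities in this section are given a good product. To turn the cost into revenue, each strategy is also stopped at $\tau^*$.

\paragraph{The ladder.} Fix $j$. Let $h_j=\lambda_j$, let $h_i=2\lambda_i$ for $1\le i<j$, and put $H_i=H(2h_i)$, so that $H_j<\dots<H_1$. The seller starts at $y=0$. At time $H_i$ she raises the price to height $h_i$, which we call rung $i$. If $i\ge2$ and the walk then falls below $h_i$ before $H_{i-1}$, she marks down to $y=0$ and waits for $H_{i-1}$. If it falls below $h_1$ after $H_1$, she withdraws. This uses at most $j$ increases and $j-1$ markdowns.

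\begin{lemma}\label{lem:ladder}
Started from any $s\le2\lambda_j$, the ladder costs at most $(2\lambda_j-s)/I+O(1)$. Its conditional cost from any time $H_i$ on is $O(1)$. Both bounds are uniform in $j$.
\end{lemma}
\begin{proof}
On rung $i$ the flow is at most $e^{-h_i}$, and by Lemma~\ref{lem:walk}(ii) a fall has probability at most $e^{-h_i}$. For $i\ge2$, the expected time until $H_{i-1}$ is $O(\lambda_{i-1})$, whether counted from $H_i$ or from a fall. For $i=1$, the discounted time and the cost of withdrawing are both at most $T=\lambda_0$. So the rungs cost
\[
O\Big(\sum_{i\le j}\lambda_{i-1}e^{-h_i}\Big)=O\Big(1+\sum_{i<j}1/\lambda_{i-1}\Big)=O(1),
\]
where we used $\lambda_{i-1}=e^{\lambda_i}\ge2\lambda_i$. The time before $H_j$ is bounded by Lemma~\ref{lem:walk}(iii).
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:binary}]
Lemma~\ref{lem:ladder} settles the case of $2j-1$ changes. For the other two, let $\lambda=\lambda_j$ and fix $y\in[0,x]$, of height $h\in[-\infty,s]$. Put $\rho=\rho(h)$, $H=H(\lambda+\log\lambda)$ and $F=F_s(y)$. The seller posts $y$ until $\rho\wedge H$, and then proceeds as follows.
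\begin{itemize}
\item If $\rho<H$, she marks down to $0$ and runs the ladder.
\item If $H<\rho$, she raises the price to height $\log\lambda$ and joins the ladder at $H_j$. Should the walk fall below $\log\lambda$ before $H_j$, she instead marks down to $0$ and joins the ladder at $H_{j-1}$, or withdraws if $j=1$.
\end{itemize}
This uses at most $2j$ changes. If $y=0$, then $\rho=\infty$, and it uses at most $j-1$ markdowns.

In the second case the cost after $H$ is $O(1)$. Indeed, before $H_j$ the flow is at most $1/\lambda$ for an expected time $O(\lambda)$, while a fall has probability at most $e^{-\lambda}=1/\lambda_{j-1}$ and costs $O(\lambda_{j-1})$.

The first case requires $y>0$. The periods from $\rho$ on contribute at most $F\cdot((2\lambda-h)/I+O(1))$. This is $2F\lambda/I+O(1)$, because $0\le(s-h)F\le(s-h)e^{h-s}\le1$.

Before $\rho\wedge H$ the flow is at most $1-y$. Since $S_\rho<s$ whenever $\rho$ is finite, Wald's identity and Lemma~\ref{lem:walk}(ii) give
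\[
I\,\E(\rho\wedge H)\le\P(H<\rho)(\lambda+\log\lambda+a-s),\qquad\P(H<\rho)\le1-F+e^{s-\lambda}.
\]
The total cost is therefore at most $((1-y)(1-F)+2F)\lambda/I+O(\log\lambda)$, uniformly in $y$. Taking the infimum over $y$ bounds $\Loss_{2j}$, and taking $y=0$ bounds $\Loss^\downarrow_{j-1}$.
\end{proof}

\section{Bounded Loss and Successful Learning}\label{sec:learning}

Since Theorem~\ref{thm:binary} is uniform in $j$, it tells us how much flexibility recovers the dynamic revenue up to a constant.

\begin{corollary}
As $T\to\infty$, a budget of $2\log^*T$ changes, or of $\log^*T$ markdowns, gives a bounded loss. Conversely, a bounded loss requires $2\log^*T-O(1)$ changes and $\log^*T-O(1)$ markdowns.
\end{corollary}
\begin{proof}
Let $j^*$ be the last $j$ with $\lambda_j\ge\lambda^*$. Then $j^*<\log^*T\le j^*+O(1)$ and $\lambda_{j^*}<e^{\lambda^*}$, so Theorem~\ref{thm:binary} with $j=j^*$ gives the first statement. With at most $2(j^*-m)$ changes, or at most $j^*-m-1$ markdowns, the loss is $\Omega(\lambda_{j^*-m})$ for large $m$. This tends to infinity with $m$, uniformly in $T$.
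\end{proof}

Learning requires much less flexibility than revenue does. The ladder abandons a good product before $\tau^*$ with probability at most $e^{-h_1}\le1/T$. Hence a single change already brings the false negative probability within $1/T$ of its value under dynamic pricing. Note also that for $j\ge2$ the ladder marks down a good product only with probability $O(1/\lambda_{j-1})$. The markdowns are rarely used, but their availability lets the seller raise the price early.

\section{Extension}\label{sec:ext}

Suppose now that $\theta$ has a bounded density on $[\alpha,\beta]\subseteq[0,1]$, which is bounded away from zero on compact subsets of $(\alpha,\beta)$, and that $c<\beta$. This includes the uniform prior used in \cite{CMX24} and the Beta priors with parameters at least $1$. Let
\[
\Theta=(\max(\alpha,c),\beta),\qquad\psi(u)=\sqrt{u(1-u)},\qquad\Y_t=(Y_1+\dots+Y_t)/t .
\]
The letter $J$ denotes a compact interval of positive length in $\Theta$, and $J'$ a compact interval in $\Theta$ whose interior contains $J$. Budgets are now fixed. Implied constants may depend on them and on all other fixed parameters. Two estimates on the posterior are proved in Lemma~\ref{lem:post} in the Appendix.

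\paragraph{Accounting.} Let $W=T\,\E(\theta-c)^+\ge V$. Since $\{t<\tau\}\in\F_t$, every strategy satisfies
\begin{equation}\label{eq:W}
W-\Rev=\E\sum_{t<\tau}\delta^t(M_t-\pi_t)+\E\sum_{t<\tau}\delta^t(c-\theta)^++\E\sum_{t\ge\tau}\delta^t(\theta-c)^+,
\end{equation}
and $M_t$ may be replaced by $\theta$ in the first sum. Say that a strategy \emph{screens} if it withdraws at time $n_0=\lceil\sqrt T\rceil$ when $\Y_{n_0}<c$. If it has no other reason to withdraw, Hoeffding's inequality bounds the last two terms of \eqref{eq:W} by
\[
n_0+T\,\E\big[|\theta-c|e^{-2n_0(\theta-c)^2}\big]=O(\sqrt T).
\]
Thus every screening strategy satisfies
\begin{equation}\label{eq:up}
V-\Rev\le\E\sum_{t<\tau}\delta^t(\theta-\pi_t)+T\,\P(\text{withdrawal for another reason})+O(\sqrt T).
\end{equation}
Screening with $\pi_t=M_t$ also shows that $V\ge W-O(\sqrt T)$. So, by \eqref{eq:W} and Jensen's inequality, every strategy satisfies
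\begin{equation}\label{eq:low}
V-\Rev\ge\E\sum_{t\ge0}\delta^tg_t-O(\sqrt T),\qquad g_t=\begin{cases}M_t-\pi_t&\text{if }t<\tau,\\(M_t-c)^+&\text{if }t\ge\tau.\end{cases}
\end{equation}
Note that $g_t\ge0$. Our strategies use the prices
\[
\ell_t(z)=\Big(\Y_t-\frac{z\psi(\Y_t)+1}{\sqrt t}-\frac{z^2}t\Big)^+ .
\]

\begin{lemma}\label{lem:safe}
For every prior, $t\ge1$ and $z>0$, we have $\P(M_u<\ell_t(z)\text{ for some }u\ge t)\le e^{-z^2/2}$.
\end{lemma}
\begin{proof}
Let $m=\Y_t$, $d=z\psi(m)/\sqrt t+z^2/t$ and $L=m-d$. The relative entropy of two Bernoulli laws is $\kl(m,u)=\int_u^m\frac{m-v}{v(1-v)}\,dv$. If $\theta\le L-r$ with $r>0$, splitting this integral at $L$ gives
\[
\kl(m,\theta)\ge\frac{d^2}{2(\psi(m)^2+d)}+2r^2\ge\frac{z^2}{2t}+2r^2 .
\]
Chernoff's bound says that $\P(\Y_t\ge\theta,\ t\,\kl(\Y_t,\theta)\ge\xi\mid\theta)\le e^{-\xi}$. So $\P(L-\theta\ge r)\le e^{-z^2/2-2tr^2}$, and $\E(L-\theta)^+\le e^{-z^2/2}/\sqrt t$. The process $(L-M_u)^+$, $u\ge t$, is a submartingale with means at most $\E(L-\theta)^+$. It exceeds $1/\sqrt t$ whenever $M_u<\ell_t(z)$, and Doob's maximal inequality concludes.
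\end{proof}

\subsection{Markdowns}

\begin{theorem}\label{thm:down}
For every fixed $j\ge0$,
\[
\Loss^\downarrow_j\sim C\sqrt{T\lambda_{j+1}},\qquad C=\Gamma(1/2)\,\E\big[\sqrt{\theta(1-\theta)};\ \theta>c\big].
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} Fix $\varepsilon>0$, and let $t_i=\lceil T(1+\varepsilon)^i\rceil$ for the integers $i$ with $T(1+\varepsilon)^i\ge\sqrt T$. For $0\le r\le j$ define a nondecreasing price path by
\[
P^r_t=\max\{\ell_{t_i}(z_{r,i}):t_i\le t\},\qquad z_{r,i}=\sqrt{\lambda_{r+1}}+\sqrt{|i|},
\]
where the empty maximum is $0$. Path $r$ \emph{fails} at the first time with $M_t<P^r_t$. By Lemma~\ref{lem:safe}, it ever fails with probability at most $\sum_ie^{-(\lambda_{r+1}+|i|)/2}=O(\lambda_r^{-1/2})$.

The seller screens, follows the path of largest index that has not failed, and withdraws when all have failed. She makes at most $j$ markdowns, and the withdrawal term in \eqref{eq:up} is $O(T\lambda_0^{-1/2})=O(\sqrt T)$. The periods before the first $t_i$ also contribute $O(\sqrt T)$. If she uses path $r$ at a time $t\in[t_i,t_{i+1})$, then
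\[
\theta-\pi_t\le\frac{\sqrt{\lambda_{r+1}}\,\psi(\Y_{t_i})}{\sqrt{t_i}}+|\theta-\Y_{t_i}|+\frac{\sqrt{|i|}+1}{\sqrt{t_i}}+\frac{z_{0,i}^2}{t_i}.
\]
Here $1/t_i\le(1+\varepsilon)/t$ and $|i|=O(1+|\log(t/T)|)$. Comparison with integrals gives
\[
\sum_{t\ge1}\delta^tt^{-1/2}\sim\Gamma(1/2)\sqrt T,\qquad\sum_{t\ge1}\delta^tt^{-1/2}|\log(t/T)|=O(\sqrt T),
\]
and shows that the last three terms contribute $O(\sqrt T)$ to \eqref{eq:up}. A path $r<j$ is used only if path $r+1$ fails, so its first term contributes $O(\lambda_{r+1}^{-1/2}\sqrt{T\lambda_{r+1}})=O(\sqrt T)$. For $r=j$, note that $\E[\psi(\Y_{t_i});\Y_{n_0}\ge c]\to\E[\psi(\theta);\theta>c]$ uniformly in $i$. The loss is thus at most $(\sqrt{1+\varepsilon}\,C+o(1))\sqrt{T\lambda_{j+1}}$, and $\varepsilon$ is arbitrary.

\emph{Lower bound.} For a history of length $t$, let $\mathcal D_j$ be the infimum of $\E[\sum_{u\ge t}\delta^{u-t}g_u\mid\F_t]$ over strategies with at most $j$ markdowns after time $t$. Let $\mathcal D_{-1}\ge\mathcal D_j$ be the same expectation when $\tau\le t$. We prove by induction on $j\ge-1$ that, for all $J$ and $R>1$,
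\begin{equation}\label{eq:ind}
\mathcal D_j=\Omega(\sqrt{T\lambda_{j+1}})\quad\text{uniformly over histories with }T/R\le t\le RT,\ \Y_t\in J .
\end{equation}
For $j=-1$ we have $\mathcal D_{-1}\ge T(M_t-c)=\Omega(T)$, by Lemma~\ref{lem:post}(i).

Assume \eqref{eq:ind} for $j-1$. Fix $J$, $R$ and $\eta\in(0,1)$, and put $z=(1-\eta)\sqrt{\lambda_{j+1}}$. Condition on any history of length $t_0\le RT$, and write $\P_0,\E_0$ for the conditional law. Consider a strategy with at most $j$ markdowns after $t_0$, and let $\mathcal C=\E_0\sum_{t\ge t_0}\delta^tg_t$. For $\max(t_0,T/R)\le t\le RT$, define
\[
E_t=\{\Y_t\in J,\ g_t<z\psi(\Y_t)/\sqrt t\}.
\]
On $E_t$ we have $t<\tau$, because $M_t-c=\Omega(1)$. By Lemma~\ref{lem:post}(ii), there is a constant $N$ such that on $E_t$, with conditional probability at least $e^{-(1+\eta)z^2/2}\ge\lambda_j^{-(1-\eta)/2}$, we have $M_{Nt}<\pi_t$ and $\Y_{Nt}\in J'$. In that case the seller has marked down or withdrawn during $(t,Nt]$. Since $\delta^{Nt}=\Omega(1)$, the induction hypothesis gives
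\[
\mathcal C\ge\P_0(E_t)\,\lambda_j^{-(1-\eta)/2}\,\Omega(\sqrt{T\lambda_j})=\P_0(E_t)\,\Omega(\sqrt T\lambda_j^{\eta/2}).
\]
There are now two possibilities. Either $\mathcal C\ge\sqrt T\lambda_j^{\eta/4}$, which is of larger order than $\sqrt{T\lambda_{j+1}}$, or $\P_0(E_t)=o(1)$ uniformly in $t$. In the second case,
\begin{equation}\label{eq:sum}
\mathcal C\ge z\sum_{\max(t_0,T/R)\le t\le RT}\delta^tt^{-1/2}\big(\E_0[\psi(\Y_t);\Y_t\in J]-o(1)\big).
\end{equation}

Apply this first to a history as in \eqref{eq:ind}, with $2R$ and $J'$ in place of $R$ and $J$. By Lemma~\ref{lem:post}(i) and Chebyshev's inequality, $\P_0(\Y_t\in J')\to1$ uniformly in $t\ge t_0$. So \eqref{eq:ind} holds for $j$. Next apply it to the empty history. With \eqref{eq:low}, it gives
\[
\liminf_{T\to\infty}\frac{\Loss^\downarrow_j}{\sqrt{T\lambda_{j+1}}}\ge(1-\eta)\,\E[\psi(\theta);\theta\in J]\int_{1/R}^Re^{-u}u^{-1/2}\,du .
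\]
Let $\eta\to0$, $R\to\infty$ and $J\uparrow\Theta$.
\end{proof}

\subsection{Price changes}

Fix $k\ge1$ and define
\[
\omega_i=\frac{2^i}{2^{k+1}-1}\ \ (0\le i\le k),\qquad A=\omega_k,\qquad
\zeta_i=\frac A{2^k-2^i}\ \ (1\le i<k),\qquad\zeta_k=2(1-A).
\]
We will see that the $i$-th change should put the price $\sqrt{\zeta_i\log T}$ standard errors below the buyers' valuation.

\begin{theorem}\label{thm:changes}
For every fixed $k\ge1$ we have $\Loss_k\sim C_k\,T^A(\log T)^{1-A}$, where $C_k=\E[\Psi^*(\theta);\theta>c]$ and
\[
\Psi^*(\theta)=(\theta-\alpha)^{\omega_0}\,\psi(\theta)^{1-\omega_0}\prod_{i=0}^k\omega_i^{-\omega_i}\prod_{i=1}^k\zeta_i^{\omega_i/2}.
\]
\end{theorem}

We first record the algebra behind these constants. Let $L_T=T^A(\log T)^{1-A}$ and $e_i=A(2-2^{1-i})$, so that $e_0=0$, $e_{i+1}=A+e_i/2$ and $e_{k+1}=1$. For $1\le i\le k+1$ let $n_i=(T/\log T)^{e_i}\log T$. Then $n_1=L_T$, $n_{k+1}=T$ and $n_{i+1}\sqrt{(\log T)/n_i}=L_T$. For times $t_i=\xi_in_i$ with $\xi_{k+1}=1$, we therefore have
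\begin{equation}\label{eq:Psi}
(\theta-\alpha)t_1+\psi(\theta)\sum_{i=1}^kt_{i+1}\sqrt{\frac{\zeta_i\log T}{t_i}}=L_T\Psi(\theta,\xi),
\end{equation}
where
\[
\Psi(\theta,\xi)=(\theta-\alpha)\xi_1+\psi(\theta)\sum_{i=1}^k\sqrt{\zeta_i}\,\frac{\xi_{i+1}}{\sqrt{\xi_i}} .
\]
The product of the $k+1$ terms of $\Psi$, raised to the powers $\omega_0,\dots,\omega_k$, does not depend on $\xi$. The weighted AM--GM inequality gives $\min_\xi\Psi(\theta,\xi)=\Psi^*(\theta)$ for $\theta\in\Theta$. The minimizer is found by setting the terms equal to $\omega_i\Psi^*(\theta)$ one after another, and is continuous in $\theta$.

Finally, put $B_i=A+\zeta_i/2$. This will be the exponent of the loss when a change has to be spent on correcting the $i$-th one. We have $B_k=1$, and for $i<k$ and $r=k-i-1$,
\begin{equation}\label{eq:B}
B_i(2-2^{-r})+e_i2^{-r-1}=e_k+\zeta_i(1-2^{i-k})=e_k+A2^{-k}=1 .
\end{equation}

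\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:changes}]
Fix $\eta>0$. Choose a step function $\xi:[0,1]\to(0,\infty)^k$, with finitely many steps, such that $\E[\Psi(\theta,\xi(\theta));\theta>c]\le C_k+\eta$. To do so, approximate the minimizer on a large $J$ and use $(1,\dots,1)$ elsewhere.

The seller screens and starts at price $\alpha$. At time $t_i=\lceil\xi_i(\Y_{n_0})n_i\rceil$ she moves to $\ell_{t_i}(z_i)$, where $z_i^2=(\zeta_i+\eta)\log T$. For large $T$ we have $n_0<t_1<\dots<t_k$, as $A>1/2$. If the $i$-th of these prices would be refused while it is in force, she switches at once, and for good, to the following fallback.

For $i=k$ she withdraws. For $i<k$ let $r=k-i-1$, $u_0=t_i$ and $u_{h+1}=\lceil T^{B_i}\sqrt{u_h}\rceil$. At time $t$ she posts $\ell_{u_h}(\sqrt{2\log T})$, where $u_h$ is the last of $u_0<\dots<u_r$ that is at most $t$. If this price would be refused, she withdraws. She makes at most $i+1+r=k$ changes.

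Each of the times above takes a bounded number of values, so we may apply Lemma~\ref{lem:safe} and Hoeffding's inequality with a union bound. Outside an event of probability $O(1/T)$, no fallback price is refused and $|\Y_{u_h}-\theta|\le\sqrt{(\log T)/u_h}$ for all $h\le r$. By \eqref{eq:B}, $T/\sqrt{u_r}=T^{B_i+o(1)}$. So, outside that event, fallback $i$ adds at most $T^{B_i+o(1)}$ to \eqref{eq:up} when it is used. It is used with probability $O(T^{-(\zeta_i+\eta)/2})$. The fallbacks therefore contribute $O(1)+T^{A-\eta/2+o(1)}=o(L_T)$.

The remaining periods contribute at most $n_0$ plus the expectation, on $\{\Y_{n_0}\ge c\}$, of
\[
(\theta-\alpha)t_1+\sum_{i=1}^kt_{i+1}\Big(\frac{z_i\psi(\Y_{t_i})+1}{\sqrt{t_i}}+\frac{z_i^2}{t_i}+|\theta-\Y_{t_i}|\Big),\qquad t_{k+1}:=T .
\]
We have $\E|\theta-\Y_{t_i}|=O(n_i^{-1/2})$, and $\xi(\Y_{n_0})\to\xi(\theta)$ almost surely. By \eqref{eq:Psi}, this expectation is at most $(1+O(\eta)+o(1))(C_k+\eta)L_T$. Let $\eta\to0$.
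\end{proof}

For the lower bound, we first show that no price can be kept for long at a small cost.

\begin{lemma}\label{lem:space}
Condition on a history of length $u_0\in[\log T,T/2]$ with $\Y_{u_0}\in J$, and consider a strategy with at most $k$ changes. Let $u_h$ be the time of its $h$-th change after $u_0$, or $T/2$ if there is no such change by time $T/2$. Put $Z=\sqrt T+\sum_{u_0\le t\le T}g_t$. With probability $1-o(1)$, uniformly over the history and the strategy:
\begin{enumerate}
\item[(i)] $|\Y_t-\theta|+|M_t-\theta|\le(\log T)^{1/3}/\sqrt t$ for $u_0\le t\le T^2$;
\item[(ii)] if $\tau\le T/2$, then $Z=\Omega(T)$;
\item[(iii)] $u_{h+1}\le Z(\log T)^2\sqrt{u_h}$ for all $h\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:post}(i), $|\Y_{u_0}-\theta|\le(\log T)^{1/4}/\sqrt{u_0}$ with probability $1-o(1)$. Given $\theta$, apply Hoeffding's maximal inequality on each dyadic range of times. Except with probability $O(e^{-\sqrt{\log T}}\log T)$, it gives $|\sum_{u_0<u\le t}(Y_u-\theta)|\le(\log T)^{1/4}\sqrt t$ for all $t\le T^2$. Then $|\Y_t-\theta|\le2(\log T)^{1/4}/\sqrt t=o(1)$, so $\Y_t\in J'$ for $u_0\le t\le T^2$. Lemma~\ref{lem:post}(i) now gives (i). It also gives $M_t-c=\Omega(1)$ in this range, and (ii) follows.

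At a stopping time $u_h<\min(\tau,T/2)$ with $\Y_{u_h}\in J'$, the posterior density is $O(\sqrt{u_h})$. There are at most $k+1$ such times. So, with probability $1-o(1)$, all of them satisfy
\[
|\theta-\pi_{u_h}|\ge d_h:=(\log T)^{-1/3}/\sqrt{u_h}.
\]
If $\tau\le T/2$, then (iii) follows from (ii). If $u_{h+1}\le u_h(\log T)^2$, it follows from $Z\ge\sqrt{u_h}$. Otherwise, for $u_{h+1}/2\le t<u_{h+1}$, part (i) gives $|M_t-\theta|\le d_h/2$, and hence $g_t=|M_t-\pi_{u_h}|\ge d_h/2$. Thus $Z\ge u_{h+1}d_h/6$, which implies (iii).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:changes}]
By \eqref{eq:low}, it suffices to bound $\mathcal C=\E\sum_t\delta^tg_t$ from below, and we may assume $\mathcal C\le(C_k+1)L_T$. Let $t_1<t_2<\cdots$ be the times of the changes. Fix a compact interval $J_0$ of positive length in the interior of some $J$, and a small $\eta>0$. We say that a property holds \emph{typically} if it holds on $\{\theta\in J_0\}$ outside an event of probability $o(1)$. All $o(1)$ terms below have deterministic bounds that do not depend on the strategy.

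\emph{Step 1: the times of the changes.} Apply Lemma~\ref{lem:space} at $u_0=\lceil\log T\rceil$, where typically $\Y_{u_0}\in J$. By Markov's inequality, typically $Z\le T^A(\log T)^2$. Then $\tau>T/2$ and $u_{h+1}\le T^{A+o(1)}\sqrt{u_h}$. Iterating forward gives $u_h\le T^{e_h+o(1)}$. Since $e_k<1$, all $k$ changes occur between $u_0$ and $T/2$, so $t_i=u_i$ and $u_{k+1}=T/2$. Iterating backward from $u_{k+1}$ gives the reverse inequalities. Thus, typically,
\begin{equation}\label{eq:times}
\tau>T/2\qquad\text{and}\qquad t_i=T^{e_i+o(1)}\quad(1\le i\le k).
\end{equation}

\emph{Step 2: the first price.} There is a fixed $n$ such that $n$ initial dislikes give $M_n<\alpha+\eta$. These reviews occur together with $\theta\in J_0$ with a fixed positive probability. If $\pi_0>\alpha+\eta$, they force a change or a withdrawal by time $n$, contradicting \eqref{eq:times}. So $\pi_0\le\alpha+\eta$ for large $T$.

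\emph{Step 3: the later prices.} Let $z_i^2=(1-\eta)\zeta_i\log T$. Let $E_i\in\F_{t_i}$ be the event that $t_i$ lies in the range given by \eqref{eq:times}, that $\Y_{t_i}\in J$, and that $g_{t_i}<z_i\psi(\Y_{t_i})/\sqrt{t_i}$. On $E_i$, Lemma~\ref{lem:post}(ii) shows that with conditional probability at least $T^{-(1-\eta^2)\zeta_i/2}$ we have $M_{Nt_i}<\pi_{t_i}$ and $\Y_{Nt_i}\in J'$. By time $Nt_i$ the seller has then withdrawn or made another change.

Apply Lemma~\ref{lem:space} anew from such a history, with $u_0=Nt_i$ and $J'$ in place of $J$. Its conclusions hold with conditional probability at least $1/2$. If she has withdrawn, as she must when $i=k$, they give $Z=\Omega(T)$. Otherwise at most $r=k-i-1$ changes remain, and iterating (iii) gives
\[
T/2=u_{r+1}\le\big(Z(\log T)^2\big)^{2-2^{-r}}(Nt_i)^{2^{-r-1}}.
\]
By \eqref{eq:B}, $Z\ge T^{B_i-o(1)}$ in either case. As $B_i>1/2$, the term $\sqrt T$ in $Z$ is negligible, and so
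\[
\mathcal C\ge\P(E_i)\,T^{B_i-(1-\eta^2)\zeta_i/2-o(1)}=\P(E_i)\,T^{A+\eta^2\zeta_i/2-o(1)}.
\]
Therefore $\P(E_i)=o(1)$.

\emph{Step 4: summing.} We combine the previous steps with Lemma~\ref{lem:space}(i), applied as in Step~1. Typically, $g_t\ge\theta-\alpha-\eta-o(1)$ for $\log T\le t<t_1$. While the price set at $t_i$ is in force and $t\le T^2$, typically
\[
g_t\ge g_{t_i}-\frac{2(\log T)^{1/3}}{\sqrt{t_i}}\ge(1-o(1))\frac{z_i\psi(\theta)}{\sqrt{t_i}}.
\]
The last bound, with $i=k$, also holds for $\tau\le t\le T^2$, where $g_t=\Omega(1)$. Put $t_{k+1}=T$. By \eqref{eq:times}, we have $t_i=o(t_{i+1})$, $\delta^{t_k}\to1$ and $\sum_{t_k\le t\le T^2}\delta^t\sim T$. So \eqref{eq:Psi}, with $\xi_i=t_i/n_i$, shows that typically
\[
\sum_t\delta^tg_t\ge(1-O(\eta)-o(1))L_T\Psi(\theta,\xi)\ge(1-O(\eta)-o(1))L_T\Psi^*(\theta),
\]
where the constant in $O(\eta)$ depends only on $J_0$ and $\alpha$. Take expectations, let $\eta\to0$, and then let $J_0\uparrow\Theta$.
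\end{proof}

\begin{thebibliography}{99}
\bibitem{BDL24} J. Baek, A. Dinev, and T. Lykouris. Social learning with limited attention: Negative reviews persist under newest first. arXiv:2406.06929, 2024.
\bibitem{CDKS16} S. Chawla, N. R. Devanur, A. R. Karlin, and B. Sivan. Simple pricing schemes for consumers with evolving values. In \emph{SODA}, 2016. See also arXiv:1411.1381.
\bibitem{CSW17} W. C. Cheung, D. Simchi-Levi, and H. Wang. Dynamic pricing and demand learning with limited price experimentation. \emph{Operations Research}, 65(6):1722--1731, 2017.
\bibitem{CMX24} J. Correa, M. Mari, and A. Xia. Dynamic pricing with Bayesian updates from online reviews. arXiv:2404.14953, 2024.
\bibitem{CIMS17} D. Crapis, B. Ifrach, C. Maglaras, and M. Scarsini. Monopoly pricing in the presence of social learning. \emph{Management Science}, 63(11), 2017.
\bibitem{GHRZ19} Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. In \emph{NeurIPS}, 2019.
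\bibitem{GHKV23} W. Guo, N. Haghtalab, K. Kandasamy, and E. Vitercik. Leveraging reviews: Learning to price with buyer and seller uncertainty. arXiv:2302.09700, 2023.
\bibitem{H63} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.
\bibitem{IMSZ19} B. Ifrach, C. Maglaras, M. Scarsini, and A. Zseleva. Bayesian social learning from consumer reviews. \emph{Operations Research}, 67(5), 2019.
\bibitem{JLR23} S. Jia, A. A. Li, and R. Ravi. Markdown pricing under an unknown parametric demand model. arXiv:2312.15286, 2023.
\bibitem{PRCS16} V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. \emph{Annals of Statistics}, 44(2), 2016.
\bibitem{SVZ23} D. Shin, S. Vaccari, and A. Zeevi. Dynamic pricing with online reviews. \emph{Management Science}, 69(2), 2023.
\bibitem{W47} A. Wald. \emph{Sequential Analysis}. Wiley, 1947.
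\end{thebibliography}

\appendix
\section*{Appendix}

\begin{lemma}\label{lem:post}
In the setting of Section~\ref{sec:ext}, fix $J$ and $\eta>0$. There are constants $C',z_0$ and an integer $N\ge2$ such that the following hold for every sufficiently large $t$ and every history of length $t$ with $m=\Y_t\in J$.
\begin{enumerate}
\item[(i)] The posterior density at $u$ is at most $C'\sqrt t\,e^{-2t(u-m)^2}$. In particular,
\[
|M_t-m|\le\E(|\theta-m|\mid\F_t)\le C'/\sqrt t .
\]
\item[(ii)] If $z_0\le z\le t^{1/5}$, then with conditional probability at least $e^{-(1+\eta)z^2/2}$,
\[
M_{Nt}<M_t-z\psi(m)/\sqrt t\qquad\text{and}\qquad|\Y_{Nt}-m|\le t^{-1/4}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
If $\varphi$ is the prior density, the posterior density is proportional to $\varphi(u)e^{-t\,\kl(m,u)}$. We have $\kl(m,u)\ge2(m-u)^2$ for all $u$. Moreover, $\kl(m,u)\sim(m-u)^2/(2\psi(m)^2)$ as $u\to m$, uniformly in $m\in J$. The normalizing constant is therefore between two positive multiples of $t^{-1/2}$, and (i) follows.

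For (ii), choose $\varepsilon>0$ with $(1+2\varepsilon)^2<1+\eta$, and then $N$ with $(1-1/N)(1+\varepsilon)\ge1+\varepsilon/2$. Put $d=z\psi(m)/\sqrt t\le t^{-3/10}$. By the estimates above, the posterior probability that
\[
m-(1+2\varepsilon)d\le\theta\le m-(1+\varepsilon)d
\]
is at least $\Omega(z)\,e^{-(1+\eta)z^2/2}$. This is at least $2e^{-(1+\eta)z^2/2}$ if $z_0$ is large. Given such a $\theta$, Chebyshev's inequality shows that the average of the next $(N-1)t$ reviews is within $1/\sqrt t$ of $\theta$ with probability at least $3/4$. In that case
\[
-(1+2\varepsilon)d-t^{-1/2}\le\Y_{Nt}-m\le-(1+\varepsilon/2)d+t^{-1/2},
\]
so $|\Y_{Nt}-m|\le t^{-1/4}$ and $\Y_{Nt}\in J'$. Applying (i) at times $t$ and $Nt$ gives $M_{Nt}-M_t\le-(1+\varepsilon/2)d+O(t^{-1/2})$, which is less than $-d$ if $z_0$ is large.
\end{proof}

\end{document}
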